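\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCU}{\mathrm{VC}_{\U}}
\newcommand{\R}{\mathrm{R}_{\U}}
\newcommand{\hR}{\widehat{\mathrm{R}}_{\U}}
\newcommand{\lu}{\ell_{\U}}
\newcommand{\bh}{\mathbf{h}}
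\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Maj}{Maj}

\title{The Optimal Error of Semi-Supervised\\ Adversarially Robust PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider semi-supervised learning of a classifier that withstands test-time perturbations, with a number of labels that depends on the hypothesis class only through its dimension $\VCU$. Let $\eta$ be the smallest robust error in the class. Attias, Hanneke and Mansour obtained error $3\eta+\epsilon$ and asked for the best possible error. We show that it is $\frac32\eta+\epsilon$. Our learner also needs fewer labels: the term $\VCU/\epsilon^2$ is replaced by $\VCU\log^2(1/\epsilon)/\epsilon$, which we prove is optimal up to one factor of $\log(1/\epsilon)$. The number of unlabeled examples is $\cO((\VC+\log(1/\delta))/\epsilon^2)$, and the term $\VC/\epsilon^2$ is necessary.
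\end{abstract}

\section{Introduction}

A classifier is adversarially robust on an example if it gives the correct label to every permitted perturbation of that example. Learning such a classifier requires two kinds of information: which labels are correct, and where the classifier must be locally constant. Unlabeled data can supply the second kind, and so it can save labels even in the distribution-free model.

The model is the following. The learner knows a class $\cH\subseteq\{0,1\}^\X$ and a perturbation function $\U:\X\to2^\X$ with $x\in\U(x)$. It receives $m_l$ labeled examples from an unknown distribution $\D$, and $m_u$ unlabeled examples from the marginal $\D_\X$. Its output $f$ need not belong to $\cH$, and is judged by the robust error
\[
\R(f;\D)=\Pr_{(x,y)\sim\D}\big[\exists z\in\U(x):f(z)\ne y\big].
\]
The benchmark is $\eta=\inf_{h\in\cH}\R(h;\D)$. In this paper we determine how close to $\eta$ a learner with few labels can get.

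\paragraph{Background.}
The relevant complexity measure is due to Montasser, Hanneke and Srebro \cite{MHS19}.

\begin{definition}[$\VCU$-dimension]
$\VCU(\cH)$ is the supremum of the integers $k$ for which there are $x_1,\dots,x_k$ with the following property: for each $y\in\{0,1\}^k$, some $h\in\cH$ equals $y_i$ on all of $\U(x_i)$, for every $i$.
\end{definition}

Throughout, $d=\max\{1,\VCU(\cH)\}$. This can be arbitrarily smaller than $\VC(\cH)$, and than the sample complexity of supervised robust learning. Attias, Hanneke and Mansour \cite[Theorems 4.2 and 4.4]{AHM} proved that when $\eta=0$, their algorithm GRASS reaches error $\epsilon$, with probability $1-\delta$, from
\begin{equation}\label{eq:old}
m_l=\cO\Big(\frac d\epsilon\log^2\frac d\epsilon+\frac1\epsilon\log\frac1\delta\Big)
\end{equation}
labels and a supervised-size unlabeled sample. For general $\eta$ they obtained error $3\eta+\epsilon$ from about $d/\epsilon^2$ labels \cite[Theorem 5.1]{AHM}. They sketched an argument against factors below $3/2$, and left the optimal factor open.

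GRASS calls a learner for partial concept classes and a supervised robust learner. Optimal versions of both are now known \cite{ACSZ,Zou,Mon,HS}. These settle the realizable case. In the agnostic case they improve the sample sizes, but they leave both the factor $3$ and the label cost $d/\epsilon^2$ in place.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=0.4cm]
\item In Section~\ref{sec:warm} we treat the case where the learner is told how the best hypothesis labels the unperturbed points. This explains the constant $3/2$.
\item In Section~\ref{sec:main} we give a learner with error $\frac32\eta+\epsilon$ for every robustly learnable class (Theorem~\ref{thm:main}). The theorem extends the realizable bound \eqref{eq:old} to all distributions. For any fixed $\lambda>0$, that many labels give error $(\frac32+\lambda)\eta+\epsilon$. They give $\frac32\eta+\epsilon$ if the output may be a randomized classifier.
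\item For VC classes we remove all logarithmic factors from the unlabeled sample size (Theorem~\ref{thm:vc}). Table~\ref{tab} compares this result with earlier ones.
\item In Section~\ref{sec:lower} we give a full proof that the factor $3/2$ cannot be lowered, which completes the answer to the question of \cite{AHM}. We also show that attaining it requires $\Omega(d\log(1/\epsilon)/\epsilon)$ labels and, unless $\Omega(\VC)$ labels are used, $\Omega(\VC/\epsilon^2)$ unlabeled examples.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c}
 & Error & Labeled & Unlabeled\\\hline
GRASS \cite{AHM} & $3\eta+\epsilon$ & $\frac{d\log^2(d/\epsilon)+\log(1/\delta)}{\epsilon^2}$ & $\tilde\cO\big(\frac{\VC\cdot\VC^*+\log(1/\delta)}{\epsilon^2}\big)$\\
GRASS with \cite{Zou,HS} & $3\eta+\epsilon$ & $\frac{d+\log(1/\delta)}{\epsilon^2}$ & $\frac{\VC+\log(1/\delta)}{\epsilon^2}$\\
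Theorem~\ref{thm:vc} & $\frac32\eta+\epsilon$ & $\frac{d\log^2(1/\epsilon)}{\epsilon}+\frac{\log(1/\delta)}{\epsilon^2}$ & $\frac{\VC+\log(1/\delta)}{\epsilon^2}$
\end{tabular}
\caption{Agnostic guarantees. Sample sizes are up to constant factors, $\tilde\cO$ hides logarithmic factors, and $\VC^*$ is the dual VC dimension.}\label{tab}
\end{table}

\paragraph{Related work.}
\emph{Adversarially robust learning.}
VC classes are robustly learnable by boosting and sample compression \cite{MHS19}, and supervised robust learnability is characterized in \cite{MHS22}. Montasser \cite{Mon} and Hanneke and Shaeiri \cite{HS} used bagging to obtain sample complexity linear in $\VC$. Our passage from Theorem~\ref{thm:main} to Theorem~\ref{thm:vc} adapts their leave-one-out argument, together with the suffix averaging of \cite{ACSZ}. Choosing a threshold on held-out data follows \cite{MQZ,HS}. Ashtiani, Pathak and Urner \cite{APU} studied semi-supervised robust learning with tolerance, again with factor $3$.

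\emph{Malicious noise.}
Blanc \cite{Blanc}, answering a question from \cite{CB}, found the optimal error of randomized hypotheses when the training data are corrupted. He used a minimax argument and mixtures of majorities of at most seven concepts. Section~\ref{sec:warm} is his argument, carried over to the robust loss. His learner sees a label for every training point, while ours sees few. Our main new ingredients address this difficulty: the second voting layer of Definition~\ref{def:vote}, and Lemma~\ref{lem:key}.

\emph{Covers and information arguments.}
Generating candidates by running a realizable learner on guessed labels is the idea behind the non-uniform covers of Hopkins, Kane, Lovett and Mahajan \cite{HKLM}. Charging regret to information gain goes back to Russo and Van Roy \cite{RVR}. To turn our Bayesian inequality into an algorithm we use exploration by optimization \cite{LG}, in the high-probability form of Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS}.

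\section{Preliminaries}\label{sec:prelim}

We take $\epsilon,\delta\in(0,1/2)$, use natural logarithms, and make the usual measurability assumptions. All implicit constants are universal. Semi-supervised learners may use internal randomness, and we do not consider running time.

\paragraph{Scores.}
A \emph{score} is a function $V:\X\to[0,1]$ with finitely many values. Its robust loss and robust error are
\[
\lu(V;x,y)=\max_{z\in\U(x)}|V(z)-y|,\qquad \R(V;\D)=\E_{(x,y)\sim\D}\,\lu(V;x,y).
\]
For classifiers this agrees with the earlier definition. The loss is convex in $V$. Writing $V^\tau=\I[V>\tau]$, we have
\begin{equation}\label{eq:layer}
\lu(V;x,y)=\int_0^1\lu(V^\tau;x,y)\,d\tau .
\end{equation}
So a score is a randomized classifier, whose random threshold may be shown to the adversary.

\paragraph{Voting rules.}
A \emph{voting rule} is a coordinatewise nondecreasing map $\Phi:\{0,1\}^k\to[0,1]$ with $\Phi(\mathbf 1-b)=1-\Phi(b)$. It turns classifiers $\bh=(h_1,\dots,h_k)$ into a score $\Phi\circ\bh$. If $a_j=1-\lu(h_j;x,y)$, then
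\begin{equation}\label{eq:vote}
1-\lu(\Phi\circ\bh;x,y)\ \ge\ \Phi(a_1,\dots,a_k).
\end{equation}
Indeed, on $\U(x)$ we have $h_j\ge a_j$ when $y=1$, and $h_j\le1-a_j$ when $y=0$.

\paragraph{Two weak learners.}
Call a distribution \emph{robustly realizable} if some $h\in\cH$ has zero robust error on it. We use two deterministic learners, each with a guarantee on all such distributions.
\begin{itemize}[leftmargin=0.4cm]
\item $\A$ takes $k_0=\cO(d)$ examples and has \emph{non-robust} error at most $1/3$ with probability at least $1/2$. It exists by \cite[Theorem 6.2]{AHM}, which applies the learner for partial concept classes of \cite{AHHM}.
\item $\B$ takes $\Lambda$ examples and has \emph{robust} error at most $1/3$ with probability at least $1/2$. Here $\Lambda\ge1$ is the least sample size for which such a learner exists. It is finite for every robustly learnable class, and $\Lambda=\cO(\VC(\cH)+1)$ by \cite{Mon,HS}.
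\end{itemize}
On other inputs, both return some fixed classifier. The standard tools we use are stated in Appendix~\ref{app:prelim}.

\section{Warm-up: knowing the labels of the best hypothesis}\label{sec:warm}

Fix a \emph{pool} of points $x_1,\dots,x_n$ with hidden labels $y\in\{0,1\}^n$, and let $\hR(V;y)=\frac1n\sum_i\lu(V;x_i,y_i)$. A \emph{guess} is a vector $g\in\{0,1\}^n$. Define
\[
\err(h,g,y)=\frac1n\big|\{i:\ \lu(h;x_i,y_i)=1\ \text{ or }\ g_i\ne y_i\}\big|.
\]
If $g_i=h(x_i)$ for all $i$, this is just $\hR(h;y)$. Even with that guess in hand, the learner does not know on which points $h$ is robust, and it has to hedge. It does so with the voting rule
\[
\varphi(b_1,\dots,b_7)=\tfrac35\Maj(b_1,\dots,b_5)+\tfrac25\Maj(b_1,\dots,b_7).
\]
Let $F(c)$ be the expectation of $\varphi$ on independent bits of mean $c$.

\begin{lemma}\label{lem:F}
$F$ is nondecreasing and $2$-Lipschitz, with $F(0)=0$, $F(\frac12)=\frac12$ and $F(\frac34)\le\frac{15}{16}$. For $0\le c\le s\le1$,
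\[
\Delta(c,s):=sF(c)-\tfrac32c+\tfrac12\ \ge\ \max\Big\{\tfrac12(2c-1)^2(1-c),\ \tfrac18(s-c)\Big\}.
\]
\end{lemma}

The next statement needs only $\Delta\ge0$, which is the condition in \cite[Claim 3.2]{Blanc}. The remaining slack is used in Section~\ref{sec:main}. Both proofs are in Appendix~\ref{app:warm}.

\begin{proposition}\label{prop:warm}
For every finite set $\F$ of classifiers and every guess $g$, there is a score $V$ such that $\hR(V;y)\le\frac32\err(h,g,y)$ for all $h\in\F$ and all $y\in\{0,1\}^n$.
\end{proposition}

\section{Optimal error with few labels}\label{sec:main}

In general the learner has no correct guess. It will build a short list of guesses from unlabeled points, and use the labels to weigh them. All proofs for this section are in Appendix~\ref{app:main}.

\begin{definition}[Candidates]\label{def:cand}
Let $T$ be the least odd integer with $T\ge18\log(1/\epsilon)$. For a learner with sample size $k$, a \emph{code} is an element of $([n]\times\{0,1\})^{kT}$. Reading $(i,b)$ as the example $(x_i,b)$, a code gives $T$ samples of size $k$. Its \emph{classifier} is the majority of the learner's $T$ outputs.

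Let $\F$ consist of the classifiers of all codes for $\B$. Let $G$ consist of the restrictions to the pool of the classifiers of $L$ independent uniform codes for $\A$, where
\[
L=\lceil p^{-1}\log(1/\delta)\rceil,\qquad p=2^{-T}(\epsilon2^{-T-1})^{k_0T}.
\]
\end{definition}

Note that $\log L=\cO(d\log^2(1/\epsilon)+\log(1/\delta))$ depends on neither $n$ nor $\Lambda$.

\begin{lemma}\label{lem:cand}
Fix a pool, its labels $y$, and $h\in\cH$. With probability at least $1-\delta$, some $g\in G$ satisfies $\err(h,g,y)\le\hR(h;y)+\epsilon$. Moreover, some $h'\in\F$ satisfies $\err(h',g,y)\le\err(h,g,y)+\epsilon$ for every $g$.
\end{lemma}

The next rule combines votes that are based on two different guesses.

\begin{definition}[Nested vote]\label{def:vote}
Let $\kappa=1/130$. For $b,b'\in[0,1]^3$ put
\[
\Psi(b,b')=\frac16\sum_{j=1}^3(b_j+b_j')+\kappa\,(b_1-b_1')(b_2-b_2')(1-b_3-b_3').
\]
Define $\Phi:\{0,1\}^{42}\to[0,1]$ by applying $\varphi$ to six consecutive groups of seven bits, and $\Psi$ to the six results.
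\end{definition}

Every partial derivative of $\Psi$ is at least $\frac16-\kappa>0$. Also $\Psi(0,0)=0$ and $\Psi(\mathbf 1-b,\mathbf 1-b')=1-\Psi(b,b')$. Hence $\Phi$ is a voting rule. For a distribution $\mu$ on $\F^{42}$, write
\[
\hR(\mu;y)=\E_{\bh\sim\mu}\hR(\Phi\circ\bh;y),\qquad V_\mu=\E_{\bh\sim\mu}[\Phi\circ\bh].
\]
The following two lemmas hold for any finite set $\F$ of classifiers and any set $G$ of guesses. Let $C_0=4161$.

\begin{lemma}[Excess error is bounded by information]\label{lem:key}
For every distribution $\nu$ of $(h,g,y)$ on $\F\times G\times\{0,1\}^n$, there is a distribution $\mu$ on $\F^{42}$ such that
\[
\E_\nu\Big[\hR(\mu;y)-\tfrac32\err(h,g,y)\Big]\le\frac{C_0}n\sum_{i=1}^n\Var_{g\sim\nu}\big(\nu(y_i=1\mid g)\big).
\]
\end{lemma}

\begin{lemma}[Update rule]\label{lem:update}
For every positive probability vector $w$ on $G$, there are a distribution $\mu$ on $\F^{42}$ and positive probability vectors $w^{i,b}$ on $G$, for $i\in[n]$ and $b\in\{0,1\}$, such that all $(h,g,y)\in\F\times G\times\{0,1\}^n$ satisfy
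\[
\hR(\mu;y)\le\tfrac32\err(h,g,y)+\epsilon+2C_0\bigg(1-\frac1n\sum_{i=1}^n\sqrt{\frac{w(g)}{w^{i,y_i}(g)}}\bigg).
\]
\end{lemma}

We can now state the algorithm. In step 3, the objects of Lemma~\ref{lem:update} are selected by a fixed rule that sees only the unlabeled pool, $\F$, $G$ and $w_t$.

\begin{algorithm}[H]
\caption{List Aggregation With Nested votes (LAWN)}\label{alg}
\textbf{Input:} labeled and unlabeled examples, $\cH$, $\U$, and parameters $\epsilon,\delta$ and $\lambda\in(0,1]$.\\
\textbf{Sizes:} $m=\lceil2C_0\log(L/\delta)/\epsilon\rceil$, and $n$ is the least positive integer with $\lambda\epsilon n\ge42\Lambda T\log(2n)+\log(1/\delta)$.
\begin{enumerate}
\item Draw $I_1,\dots,I_m$ independently and uniformly from $[n]$. Form a pool $x_1,\dots,x_n$ by putting a fresh labeled example in each position that was drawn, and a fresh unlabeled example in every other position.
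\item Construct $\F$ and $G$ as in Definition~\ref{def:cand}.
\item Let $w_1$ be uniform on $G$. For $t=1,\dots,m$, apply Lemma~\ref{lem:update} to $w_t$ to get $\mu_t$ and $(w_t^{i,b})$, and set $w_{t+1}=w_t^{I_t,y_{I_t}}$. Let $\mu=\frac1m\sum_t\mu_t$ and $V=V_\mu$.
\item Choose $\tau\in[0,1)$ to minimize the empirical robust error of $V^\tau$ on $\Theta(\log(1/\delta)/(\lambda\epsilon))$ fresh labeled examples.
\end{enumerate}
\textbf{Output:} the classifier $V^\tau$.
\end{algorithm}

\paragraph{Algorithm motivation.}
GRASS commits to a single guess with non-robust error about $\eta$. The mistakes of that guess may fall where the best hypothesis is correct, and they are then paid for twice more. Our list contains a guess that is almost always right where the best hypothesis is robustly correct, and for that guess the warm-up gives $3/2$.

Selecting a guess by comparing empirical errors would cost $\log|G|/\epsilon^2$ labels. The nested vote avoids this. Suppose that two guesses disagree at a point, that its label says little about which is right, and that Lemma~\ref{lem:F} is nearly tight for both. Then each guess is robustly supported there with probability about $1/2$. In this situation the cubic term of $\Psi$ gains a constant over picking one guess at random. The gain is what allows a variance, rather than a standard deviation, in Lemma~\ref{lem:key}. As a result $\log|G|/\epsilon$ labels suffice.

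\paragraph{Algorithm outline and guarantees.}
By Lemma~\ref{lem:update}, each round either has error close to $\frac32\eta$ on the pool, or tends to increase the weight of the good guess. That weight can grow by a factor of at most $|G|$. Each score $\Phi\circ\bh$ is determined by $42\Lambda T$ pool points, so its error on the pool transfers to $\D$. Finally, by \eqref{eq:layer}, some threshold of $V$ is as good as $V$, and step 4 finds one that is nearly as good.

\begin{theorem}\label{thm:main}
Let $\cH$ and $\U$ satisfy $\Lambda<\infty$, and let $\lambda\in(0,1]$. Run LAWN with its parameters divided by a universal constant. For every distribution $\D$, with probability at least $1-\delta$, its output has robust error at most $(\frac32+\lambda)\eta+\epsilon$. It uses
\[
m_l=\cO\Big(\frac d\epsilon\log^2\frac1\epsilon+\frac1{\lambda\epsilon}\log\frac1\delta\Big),\qquad
m_u=\cO\Big(\frac\Lambda{\lambda\epsilon}\log\frac1\epsilon\log\frac\Lambda{\lambda\epsilon}+\frac1{\lambda\epsilon}\log\frac1\delta\Big).
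\]
The score $V$ satisfies the same error bound and uses only $\cO\big(\frac d\epsilon\log^2\frac1\epsilon+\frac1\epsilon\log\frac1\delta\big)$ labels, whatever the value of $\lambda$.
\end{theorem}

\begin{remark}
Taking $\lambda=\epsilon$ gives error $\frac32\eta+2\epsilon$ with no knowledge of $\eta$. If a bound $\bar\eta\ge\eta$ is known, then $\lambda=\epsilon/(\bar\eta+\epsilon)$ suffices. Taking $\eta=0$ and $\lambda=1$ recovers \eqref{eq:old}. In the realizable case, GRASS with the learners of \cite{ACSZ,HS} needs no $\log(1/\epsilon)$ factors. Theorem~\ref{thm:lowlabel} shows that in general one such factor is unavoidable.
\end{remark}

Theorem~\ref{thm:main} covers classes of infinite VC dimension. When the dimension is finite, averaging LAWN over many pools that share the same labeled examples gives a sharper unlabeled bound.

\begin{theorem}\label{thm:vc}
For every $\cH$ of finite VC dimension and every $\U$, there is a learner that, for every $\D$, outputs a classifier of robust error at most $\frac32\eta+\epsilon$ with probability at least $1-\delta$, using
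\[
m_l=\cO\Big(\frac d\epsilon\log^2\frac1\epsilon+\frac1{\epsilon^2}\log\frac1\delta\Big),\qquad
m_u=\cO\Big(\frac{\VC(\cH)+\log(1/\delta)}{\epsilon^2}\Big).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

Say that a learner \emph{achieves} an error bound if, for every $\D$, its output classifier meets the bound with probability at least $1/2$. The results below allow improper learners. Proofs are in Appendix~\ref{app:lower}.

Part (i) of the first theorem is the barrier stated in \cite[Theorem 5.3]{AHM}. Like the sketch given there, our proof uses pairs of points whose perturbation sets overlap. We add two heavy points, which stop an improper learner from giving both members of a pair the same label.

\begin{theorem}\label{thm:lowfactor}
Let $\gamma\in(0,1)$ and let $k\ge4\log_2(8/\gamma)$ be an integer. There are $\cH$ and $\U$ with $\VCU(\cH)=0$ and $\VC(\cH)\le k$ such that:
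\begin{enumerate}[label=(\roman*)]
\item achieving error $(\frac32-\gamma)\eta+\gamma/8$ requires $m_l=\Omega(k)$, even if $\D_\X$ is known;
\item achieving error $\frac32\eta+\gamma/8$ requires $m_l+\gamma^2m_u=\Omega(k)$.
\end{enumerate}
\end{theorem}

Since $k$ is arbitrary, no number of labels depending only on $\VCU$, $\epsilon$ and $\delta$ gives a factor below $3/2$. By part (ii), the term $\VC/\epsilon^2$ in Theorem~\ref{thm:vc} cannot be improved. The next theorem concerns the number of labels.

\begin{theorem}\label{thm:lowlabel}
For every $d\ge1$ and every $\epsilon$ below a universal constant, there are $\cH$ and $\U$ on a finite domain, with $\VCU(\cH)=d$, for which achieving error $\frac32\eta+\epsilon$ requires $m_l=\Omega\big(\frac d\epsilon\log\frac1\epsilon\big)$, even if $\D_\X$ is known.
\end{theorem}

\paragraph{Open questions.}
Is the right power of $\log(1/\epsilon)$ in the label bound one or two? The term $\log(1/\delta)/\epsilon^2$ in that bound comes only from choosing a threshold. Can it be reduced to $\log(1/\delta)/\epsilon$ for deterministic classifiers?

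\begin{thebibliography}{99}\small
\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{APU} H. Ashtiani, V. Pathak and R. Urner. Simplifying adversarially robust PAC learning with tolerance. \emph{COLT}, 2025.
\bibitem{AHM} I. Attias, S. Hanneke and Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. \emph{NeurIPS}, 2022. arXiv:2202.05420.
\bibitem{Blanc} G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem{CB} N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir and H. U. Simon. Sample-efficient strategies for learning in the presence of noise. \emph{Journal of the ACM}, 46(5), 1999.
\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
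\bibitem{FGH} K. Fan, I. Glicksberg and A. J. Hoffman. Systems of inequalities involving convex functions. \emph{Proceedings of the AMS}, 8, 1957.
\bibitem{FRSS} D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{HS} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{HKLM} M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
\bibitem{LG} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.
\bibitem{MQZ} M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{Mon} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
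\bibitem{MHS19} O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{MHS22} O. Montasser, S. Hanneke and N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. \emph{NeurIPS}, 2022.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem{Zou} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\end{thebibliography}

\appendix

\section{Additional preliminaries for Section~\ref{sec:prelim}}\label{app:prelim}

Besides the inequalities of Hoeffding, Azuma and Bernstein, we use the following facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=1.1cm]
\item\label{P:ch} \emph{Chernoff bounds.} Let $X$ be a sum of independent $[0,1]$-valued variables, $\lambda\in(0,1]$ and $t>0$. Each of the inequalities $X\le(1+\lambda)\E X+t/\lambda$ and $\E X\le(1+\lambda)(X+t/\lambda)$ holds with probability at least $1-e^{-t}$.
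\item\label{P:mm} \emph{Minimax} \cite{FGH}. Consider finitely many real convex functions on a convex set. If each convex combination of them is negative somewhere, then they are all negative at a common point.
\item\label{P:dkw} \emph{DKW inequality} \cite{Massart}. The empirical distribution function of $N$ i.i.d.\ real variables is uniformly within $t$ of the true one, except with probability $2e^{-2Nt^2}$.
\item\label{P:rad} \emph{Rademacher bound} \cite[Chapters 3 and 4]{DL}. A binary class of VC dimension $D\ge1$ has Rademacher average $\cO(\sqrt{D/k})$ on any $k$ points.
\item\label{P:hs} \emph{Supervised robust learning} \cite[Theorem 1]{HS}. For all $\cH$ and $\U$, some learner given $N$ labeled examples has robust error $\eta+\cO(\sqrt{\eta\beta}+\beta)$ with probability at least $1-\delta$, where $\beta=(\VC(\cH)+\log(1/\delta))/N$.
\end{enumerate}

\begin{lemma}[Choosing a threshold]\label{lem:thr}
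Let $V$ be a fixed score. Let $\hat\tau\in[0,1)$ minimize the empirical robust error of $V^\tau$ on $m'\ge C\log(1/\delta)/(\lambda\epsilon)$ examples from $\D$, where $C$ is a large constant. With probability at least $1-\delta$,
$\R(V^{\hat\tau};\D)\le(1+4\lambda)\R(V;\D)+4\epsilon$.
\end{lemma}

\begin{proof}
Let $R^*=\min_\tau\R(V^\tau;\D)$, which is at most $\R(V;\D)$ by \eqref{eq:layer}. Put $a=\lambda R^*+\epsilon$, $b=R^*+5a$ and $b'=\min\{b,1\}$. Then $b/a^2\le6/(\lambda\epsilon)$.

Fix a label. As $\tau$ varies, the events ``the example has this label and $V^\tau$ errs robustly on it'' form a finite chain. After enlarging the probability space, we may write each such event $E$ as $\{\xi\le\Pr(E)\}$ for one uniform variable $\xi\in[0,1]$. Let $N(u)$ count the examples with $\xi\le u$.

By Bernstein's inequality, $|N(b')-m'b'|\le m'a/2$ except with probability $\delta/4$, and then $N(b')\le2m'b$. Given $N(b')$, the values below $b'$ are i.i.d.\ uniform on $[0,b']$. So \ref{P:dkw} gives $|N(u)-N(b')u/b'|\le m'a/2$ for all $u\le b'$, except with probability $\delta/4$. Thus each event of the chain with probability at most $b$ has empirical frequency within $a$ of its probability. Each of the others has frequency at least $b-a$.

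Apply this to both labels and add. The empirical error of the best threshold is at most $R^*+2a$, and that of $\hat\tau$ is at least $\min\{\R(V^{\hat\tau};\D),b\}-2a$. Since $R^*+4a<b$, we get $\R(V^{\hat\tau};\D)\le R^*+4a$.
\end{proof}

\section{Proofs for Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Put $t=2c-1$. The majorities of five and of seven independent signs of mean $t$ have means $(15t-10t^3+3t^5)/8$ and $(35t-35t^3+21t^5-5t^7)/16$. Hence
\[
2F(c)-1=2t-\tfrac18t^2P(t),\qquad P(t)=13t-6t^3+t^5 .
\]
This gives $F'(c)=\frac98(1-t^2)^2+\frac78(1-t^2)^3\in[0,2]$, and the stated values, with $F(\frac34)=\frac{1863}{2048}$. On $[-1,1]$ we have $P'(t)=(1-t^2)(13-5t^2)\ge0$, so $P(t)\le P(1)=8$. Therefore
\[
\Delta(c,c)=\frac{t^2}{32}\big(16-(1+t)P(t)\big)\ge\frac{t^2(1-t)}4=\frac{t^2(1-c)}2 .
\]
Since $\Delta(c,s)=\Delta(c,c)+(s-c)F(c)$, the first lower bound follows. Since $1-c\ge s-c$, we also get $\Delta(c,s)\ge(s-c)(F(c)+t^2/2)$. The last factor is clearly at least $1/8$ if $t\le-1/2$ or $t\ge0$. For $t\in[-1/2,0]$, the Lipschitz bound gives $F(c)\ge\frac12+t$, so the factor is at least $(1+t)^2/2\ge1/8$.
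\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Consider the finite game in which the learner picks $\bh\in\F^7$, the opponent picks $(h,y)$, and the learner pays $\hR(\varphi\circ\bh;y)-\frac32\err(h,g,y)$. Given a mixed strategy $\nu$ of the opponent, draw seven hypotheses independently from its marginal. Let $s_i=\nu(y_i=g_i)$ and $c_i=\nu(y_i=g_i,\ \lu(h;x_i,y_i)=0)$. By \eqref{eq:vote} and Lemma~\ref{lem:F}, the expected loss at $i$ is at most $1-s_iF(c_i)\le\frac32(1-c_i)$. The average of $1-c_i$ is $\E_\nu\err(h,g,y)$, so the value of the game is at most zero. Let $V$ be the mean of $\varphi\circ\bh$ under an optimal mixed strategy, and use convexity of the loss.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cand}]
Let $A=\{i:\lu(h;x_i,y_i)=0\}$. If $|A|\le\epsilon n$ there is nothing to prove, so assume $|A|>\epsilon n$. Every distribution on $\{(x_i,y_i):i\in A\}$ is robustly realizable.

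We use the standard boosting calculation. Given sets $E_1,E_2,\ldots\subseteq A$, let $P_t$ be the distribution on $A$ proportional to the weights $2^{|\{s<t:\,i\in E_s\}|}$. Suppose $P_t(E_t)\le1/3$ for all $t\le T$. Then the final total weight is at most $n(4/3)^T$. So at most $n(4/3)^T2^{-T/2}=n(8/9)^{T/2}\le\epsilon n$ indices lie in half or more of the sets.

In round $t$, some sample of size $\Lambda$ from $A$ makes the output of $\B$ have robust error at most $1/3$ under $P_t$. Take $E_t$ to be its set of robust mistakes in $A$. The resulting code has a classifier $h'\in\F$ that is robustly correct on all but $\epsilon n$ indices of $A$. This proves the second claim.

For the first claim, take a uniform code for $\A$, and let $E_t$ be the set of non-robust mistakes in $A$ of the $t$-th output. Condition on the first $t-1$ samples, which determine $P_t$. Since $P_t(i)\le2^T/(\epsilon n)$, the uniform probability $1/(2n)$ of the pair $(i,y_i)$ is at least $\epsilon2^{-T-1}P_t(i)$. The guarantee of $\A$ then shows that $P_t(E_t)\le1/3$ with conditional probability at least $\frac12(\epsilon2^{-T-1})^{k_0}$. So all $T$ rounds succeed with probability at least $p$, in which case $g_i=y_i$ on all but $\epsilon n$ indices of $A$. All $L$ codes fail with probability at most $e^{-pL}\le\delta$.
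\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define $\mu$ as follows. Draw $g,g'$ independently from the marginal of $\nu$. Then independently draw the first $21$ hypotheses from $\nu(\cdot\mid g)$ and the last $21$ from $\nu(\cdot\mid g')$.

Fix $i$ and let $p_b=\nu(y_i=b)$. Define the following functions of $g$:
\begin{gather*}
\sigma=2g_i-1,\qquad q=\nu(y_i=1\mid g),\qquad s=\nu(y_i=g_i\mid g),\\
c=\nu\big(y_i=g_i,\ \lu(h;x_i,y_i)=0\mid g\big),\qquad r=F(c),\qquad r_b=r\,\I[g_i=b],\qquad\Delta=\Delta(c,s).
\end{gather*}
Note that $c\le s$. Primes denote the same functions of $g'$. Put
\[
J=\sigma r-\sigma'r',\qquad Q=q-q',\qquad S=\Delta+\Delta'+Q^2,\qquad
\Gamma=\sum_{b\in\{0,1\}}p_b(r_b-r_b')^2(1-r_b-r_b').
\]

\emph{Step 1: the accuracy of the vote.}
Given $g$ and $g'$, the $42$ hypotheses are independent. Each of the first $21$ is robustly correct on $(x_i,b)$ with probability at least $c\,\I[g_i=b]$, and likewise for the last $21$ with primes. The rule $\Phi$ is monotone and $\Psi$ is multilinear. So by \eqref{eq:vote}, the conditional mean of $1-\lu(\Phi\circ\bh;x_i,b)$ is at least
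\[
\tfrac12(r_b+r_b')+\kappa(r_b-r_b')^2(1-r_b-r_b').
\]
Let $\alpha_i=1-\E_{y\sim\nu}\E_{\bh\sim\mu}\lu(\Phi\circ\bh;x_i,y_i)$. Here $y$ and $\bh$ are independent, so $\alpha_i\ge\E[rp_{g_i}]+\kappa\E\Gamma$. We have $p_{g_i}=s-\sigma(q-\E q)$ and $rs=\frac32c-\frac12+\Delta$, and the covariance of $\sigma r$ and $q$ is $\frac12\E[JQ]$. Hence
\begin{equation}\label{eq:alpha}
\alpha_i\ge\tfrac32\E c-\tfrac12+\E\Delta-\tfrac12\E[JQ]+\kappa\E\Gamma .
\end{equation}

\emph{Step 2: for all $g,g'$ we have $\Gamma\ge J^2/256-65S$.}
Suppose first that $g_i=g_i'$. Then $|s-s'|=|Q|$, and so
\[
|J|\le2|c-c'|\le2\max\{s-c,s'-c'\}+2|Q| .
\]
Since $(s-c)^2\le s-c\le8\Delta$, we get $J^2\le64(\Delta+\Delta')+8Q^2\le64S$. Also $\Gamma=p_{g_i}J^2(1-r-r')\ge-J^2$. Thus $\Gamma-J^2/256\ge-\frac{257}{256}\cdot64S\ge-65S$.

Now suppose that $g_i\ne g_i'$. Then $\Gamma$ is a convex combination of $r^2(1-r)$ and $r'^2(1-r')$, so $\Gamma\ge0$. As $J^2/256\le1/64$, we are done if $S\ge1/64$. Assume $S<1/64$. Then $|Q|<1/8$. Also $c,c'>3/8$, because $c\le3/8$ would give $\Delta\ge5/256$ by Lemma~\ref{lem:F}. Since $c+c'\le s+s'\le1+|Q|$, it follows that $c,c'<3/4$. By Lemma~\ref{lem:F}, $r,r'\in[\frac14,\frac{15}{16}]$. On this interval $r^2(1-r)\ge3/64$, so $\Gamma\ge3/64\ge J^2/256$.

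\emph{Step 3: conclusion.}
Step 2 and $\kappa=1/130$ give $\kappa\E\Gamma\ge\E J^2/33280-\E\Delta-\frac12\E Q^2$. By the AM--GM inequality, $\frac12JQ\le J^2/33280+2080Q^2$. Substituting both in \eqref{eq:alpha}, and using $\E Q^2=2\Var(q)$, we obtain
\[
1-\alpha_i\le\tfrac32(1-\E c)+4161\Var(q).
\]
Now average over $i$. The average of $1-\E c$ is $\E_\nu\err(h,g,y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
For each $(h,g,y)$, the left side minus the right side is a convex function of $(\mu,(w^{i,b}))$. By \ref{P:mm}, it suffices to make its mean negative under any given distribution $\nu$ of $(h,g,y)$.

Take $\mu$ from Lemma~\ref{lem:key}. For small $\zeta>0$, let $w^{i,b}(g)=(1-\zeta)\nu(g\mid y_i=b)+\zeta w(g)$, with $w^{i,b}=w$ if $\nu(y_i=b)=0$. Fix $i$, and write $q=\nu(y_i=1\mid g)$, $\bar q=\E q$ and $\rho(g)=\sqrt{q\bar q}+\sqrt{(1-q)(1-\bar q)}$. If $q=\cos^2\theta$ and $\bar q=\cos^2\bar\theta$ with $\theta,\bar\theta\in[0,\pi/2]$, then $\rho=\cos(\theta-\bar\theta)$ and $|q-\bar q|\le|\sin(\theta-\bar\theta)|$. Hence $\rho^2\le1-(q-\bar q)^2$. By Bayes' rule and the Cauchy--Schwarz inequality,
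\[
\sqrt{1-\zeta}\ \E_\nu\sqrt{\frac{w(g)}{w^{i,y_i}(g)}}\le\sum_{g:\,\nu(g)>0}\sqrt{w(g)\nu(g)}\,\rho(g)\le\sqrt{\E_\nu\rho^2}\le1-\tfrac12\Var(q).
\]
Together with Lemma~\ref{lem:key}, this bounds the mean difference by $-\epsilon+2C_0((1-\zeta)^{-1/2}-1)$. That is negative for small $\zeta$.
\end{proof}

The next lemma analyzes step 3 of the algorithm.

\begin{lemma}\label{lem:pool}
Fix a pool, its labels $y$, a finite set $\F$ of classifiers, a set $G$ of at most $L$ guesses, and $(h,g)\in\F\times G$. With probability at least $1-\delta$ over $I_1,\dots,I_m$, step 3 produces $\mu$ with $\hR(\mu;y)\le\frac32\err(h,g,y)+2\epsilon$.
\end{lemma}

\begin{proof}
Let $X_t=\sqrt{w_t(g)/w_{t+1}(g)}$ and $M_t=\E[X_t\mid I_1,\dots,I_{t-1}]$. Lemma~\ref{lem:update} says that
\[
\hR(\mu_t;y)\le\tfrac32\err(h,g,y)+\epsilon+2C_0(1-M_t).
\]
The product $\prod_tX_t/M_t$ has mean one, so it is at most $1/\delta$ with probability at least $1-\delta$. Also $\prod_tX_t=\sqrt{w_1(g)/w_{m+1}(g)}\ge L^{-1/2}$. On that event,
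\[
\sum_t(1-M_t)\le\sum_t\log(1/M_t)\le\log(L/\delta).
\]
Average over $t$, using the choice of $m$ and the linearity of $\hR(\mu;y)$ in $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, give each unlabeled example a hidden label drawn from $\D$ given the point. Conditionally on $I_1,\dots,I_m$ and the random codes, the labeled pool has law $\D^n$. It is therefore independent of them. Fix $h\in\cH$ with $\R(h;\D)\le\eta+\epsilon$. Conditioning on the labeled pool, Lemmas~\ref{lem:cand} and~\ref{lem:pool} show that with probability at least $1-2\delta$,
\begin{equation}\label{eq:pool}
\hR(\mu;y)\le\tfrac32\hR(h;y)+5\epsilon .
\end{equation}
By \ref{P:ch}, $\hR(h;y)\le(1+\lambda)(\eta+\epsilon)+\epsilon$ with probability at least $1-\delta$.

Let $K=42\Lambda T$, and note that $K\le\epsilon n$. There are $(2n)^K$ tuples of $42$ codes for $\B$. For a fixed tuple, the score $\Phi\circ\bh$ depends on at most $K$ fixed positions of the pool. The remaining examples are i.i.d.\ and independent of it. Apply \ref{P:ch} to them with $t=K\log(2n)+\log(1/\delta)\le\lambda\epsilon n$, and take a union bound. With probability at least $1-\delta$, every $\bh\in\F^{42}$ satisfies
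\[
(n-K)\,\R(\Phi\circ\bh;\D)\le(1+\lambda)\big(n\hR(\Phi\circ\bh;y)+\epsilon n\big).
\]
Averaging over $\mu$ and using convexity,
\[
\R(V;\D)\le\E_{\bh\sim\mu}\R(\Phi\circ\bh;\D)\le(1+\lambda)\hR(\mu;y)+3\epsilon\le\tfrac32(1+\lambda)^2\eta+\cO(\epsilon).
\]
By Lemma~\ref{lem:thr}, the output has error $(\frac32+\cO(\lambda))\eta+\cO(\epsilon)$, with total failure probability at most $5\delta$. Dividing $\lambda,\epsilon,\delta$ by a constant gives the stated guarantee. Steps 1--3 use at most $m$ labeled and $n$ unlabeled examples, and step 4 uses $\cO(\log(1/\delta)/(\lambda\epsilon))$ further labels. These numbers have the stated orders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Let $D=\max\{1,\VC(\cH)\}$. If $D\le d\log^2(1/\epsilon)$, run the supervised learner of \ref{P:hs} on $\cO((D+\log(1/\delta))/\epsilon)$ labels. This suffices, since $C\sqrt{\eta\beta}\le\eta/2+C^2\beta/2$. So assume $D>d\log^2(1/\epsilon)$, and fix $h\in\cH$ with $\R(h;\D)\le\eta+\epsilon$.

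\emph{The learner.}
We use steps 1--3 of LAWN with three changes. The confidence parameter is $\epsilon\delta$, so that still $m=\cO((d\log^2(1/\epsilon)+\log(1/\delta))/\epsilon)$. The pool size is
\[
n=\Big\lceil\max\Big\{\frac m\epsilon,\ \frac{D+\log(1/\delta)}{\epsilon^2}\Big\}\Big\rceil=\cO\Big(\frac{D+\log(1/\delta)}{\epsilon^2}\Big).
\]
Finally, $\F\subseteq\cH$ contains one hypothesis, chosen by a fixed rule, for each pattern of robust losses on $\{x_1,\dots,x_n\}\times\{0,1\}$.

Draw the indices $I_t$, the codes and the labeled examples once, and call them $\omega$. The pool has $k$ free positions, where $n\ge k\ge(1-\epsilon)n\ge n/2$. Take $3n$ unlabeled examples, and write $Z_j=(X_j,Y_j)$ for the $j$-th one with its hidden label. A \emph{bag} is an ordered tuple of $k$ distinct indices from $[3n]$. Let $V_S$ be the score obtained by filling the free positions from the bag $S$. For $2n<t\le3n$, let $W_t$ be the average of $V_S$ over the bags in $[t-1]$. The learner applies step 4, with $\lambda=\epsilon$, to $W=\frac1n\sum_tW_t$.

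\emph{Error inside a bag.}
Call $S$ \emph{bad} if
\[
\frac1k\sum_{j\in S}\lu(V_S;Z_j)>\frac3{2k}\sum_{j\in S}\lu(h;Z_j)+13\epsilon .
\]
The derivation of \eqref{eq:pool} applies to each bag, with the representative of $h$ in place of $h'$. The labeled positions contribute at most $\epsilon n$ to the total loss of $h$. So \eqref{eq:pool} and convexity of the loss imply that $S$ is not bad. Hence the fraction $\pi_t$ of bad bags in $[t]$ has mean at most $2\epsilon\delta$.

\emph{Leave-one-out error.}
Let $\mathcal E_t$ be the $\sigma$-field generated by $\omega$, the multiset $\{Z_1,\dots,Z_t\}$, and $Z_{t+1},\dots,Z_{3n}$. Let $W^{-j}$ be the average of $V_S$ over the bags in $[t]\setminus\{j\}$. Choose $z_j\in\U(X_j)$ attaining $\lu(W^{-j};Z_j)$. Let $S,S'$ be uniformly random disjoint bags in $[t]$. By exchangeability, and since $|V(z_j)-Y_j|$ is affine in $V$,
\[
\E[\lu(W_t;Z_t)\mid\mathcal E_t]=\frac1t\sum_{j\le t}|W^{-j}(z_j)-Y_j|=\E_{S,S'}\,\frac1k\sum_{j\in S'}|V_S(z_j)-Y_j| .
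\]
Every $V_S$ lies in the convex hull of the binary class $\mathcal C=\{(\Phi\circ\bh)^\tau:\bh\in\cH^{42},\ \tau\in[0,1)\}$. By Sauer's lemma, $\mathcal C$ has $\cO((eN/D)^{42D})$ patterns on $N\ge D$ points, so $\VC(\mathcal C)=\cO(D)$. The last expression exceeds the same expression with the sum taken over $S$ by at most
\[
\E_{S,S'}\sup_{f\in\mathcal C}\frac1k\Big(\sum_{j\in S'}|f(z_j)-Y_j|-\sum_{j\in S}|f(z_j)-Y_j|\Big).
\]
The points $z_j$ do not depend on $(S,S')$, and swapping corresponding entries of $S$ and $S'$ preserves their joint law. So this quantity is at most twice a Rademacher average, which is $\cO(\sqrt{D/k})=\cO(\epsilon)$ by \ref{P:rad}. Since $|V_S(z_j)-Y_j|\le\lu(V_S;Z_j)$, we conclude that
\[
\E[\lu(W_t;Z_t)\mid\mathcal E_t]\le\tfrac32\hat\eta_t+\pi_t+\cO(\epsilon),\qquad\text{where }\hat\eta_t=\frac1t\sum_{j\le t}\lu(h;Z_j).
\]

\emph{High probability.}
The fields $\mathcal E_t$ decrease with $t$, and $\lu(W_t;Z_t)$ is $\mathcal E_{t-1}$-measurable. Also $\R(W_t;\D)$ is the mean of $\lu(W_t;Z_t)$ given $\omega,Z_1,\dots,Z_{t-1}$. Apply Azuma's inequality once forwards and once backwards in time. With probability at least $1-2\delta$,
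\[
\R(W;\D)\le\frac1n\sum_t\R(W_t;\D)\le\frac1n\sum_t\lu(W_t;Z_t)+\cO(\epsilon)\le\frac1n\sum_t\big(\tfrac32\hat\eta_t+\pi_t\big)+\cO(\epsilon).
\]
By Markov's inequality, $\frac1n\sum_t\pi_t\le\epsilon$ except with probability $2\delta$. The quantity $\frac1n\sum_t\hat\eta_t$ is a convex combination of the independent losses $\lu(h;Z_j)$, with weights at most $1/(2n)$. By Hoeffding's inequality, it is at most $\eta+\cO(\epsilon)$ except with probability $\delta$. Hence $\R(W;\D)\le\frac32\eta+\cO(\epsilon)$. Lemma~\ref{lem:thr} and a rescaling of $\epsilon$ and $\delta$ finish the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Both proofs use the same \emph{block}. It has two anchors $a_0,a_1$, and points $u_j^0,u_j^1,z_j$ for $j\in[N]$, with
\[
\U(a_b)=\{a_b\},\qquad\U(u_j^b)=\{u_j^b,a_b,z_j\},\qquad\U(z_j)=\{z_j,a_0,a_1\}.
\]
For $v\in\{0,1\}^N$, let $h_v(a_b)=h_v(u_j^b)=b$ and $h_v(z_j)=v_j$. Our distributions are supported on the examples $(a_b,b)$ and $(u_j^b,v_j)$. Among these, $h_v$ errs robustly exactly on the points $u_j^{1-v_j}$. For any classifier $f$ we have two observations.
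\begin{enumerate}[label=(O\arabic*),leftmargin=1.1cm]
\item\label{O1} If $f(a_0)=f(a_1)=b$, then $f$ errs robustly on every example with label $1-b$.
\item\label{O2} If $f(a_0)\ne f(a_1)$, then $f$ errs robustly on at least one of $u_j^0,u_j^1$. If both anchors are classified correctly, it errs on $u_j^{1-v_j}$, and also on $u_j^{v_j}$ unless $f(z_j)=v_j$.
\end{enumerate}
Write $\rho(f,v)=\frac1N\sum_j(-1)^{f(z_j)+v_j}$. We also use the Cauchy--Schwarz bound
\begin{equation}\label{eq:cs}
P(E)^2\le Q(E)\cdot\E_Q\big[(dP/dQ)^2\big],
\end{equation}
whose last factor is multiplicative over independent examples.

\begin{proof}[Proof of Theorem~\ref{thm:lowfactor}]
Take one block with $N=2^k$. Let $\cH$ consist of the $h_v$ for which $v$ is the truth table of one of the $N-1$ nonzero linear forms on $\mathbb F_2^k$. Then $\VC(\cH)\le\log_2|\cH|\le k$. No point is robustly labeled in both ways, so $\VCU(\cH)=0$.

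For $\beta\in[0,1)$, let $\D_v$ give mass $\frac14$ to each $(a_b,b)$. Let it give $(u_j^b,v_j)$ mass $\frac{1+\beta}{4N}$ if $b=v_j$, and $\frac{1-\beta}{4N}$ otherwise. Then $\eta\le(1-\beta)/4$. Each label has mass $1/2$, because $v$ is balanced. So a classifier that is wrong on one anchor has error at least $1/2$ by \ref{O1}, and the same is clear if it is wrong on both. Together with \ref{O2}, this shows that every $f$ satisfies
\[
\R(f;\D_v)\ge\frac12-\frac{1+\beta}4\cdot\frac{1+\rho(f,v)}2\ge\frac38-\frac\beta8-\frac{|\rho(f,v)|}4 .
\]
Take $\beta=0$ for part (i) and $\beta=\gamma$ for part (ii). In both cases, meeting the error bound forces $|\rho(f,v)|\ge\gamma/2$.

Let $Q$ give mass $\frac14$ to each $(a_b,b)$, and mass $\frac1{8N}$ to each $(u_j^b,y)$ with $y\in\{0,1\}$. The vectors $((-1)^{v_j})_j$ are orthogonal, so $\sum_v\rho(f,v)^2\le1$ for every $f$. Hence there is a $v$ for which the learner, run on data from $Q$, has $|\rho(f,v)|\ge\gamma/2$ with probability at most $4/(\gamma^2(N-1))$.

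The likelihood ratio of $\D_v$ to $Q$ has second moment $\frac32+\beta^2\le3$ for a labeled example, and $1+\beta^2/2$ for an unlabeled one. By \eqref{eq:cs},
\[
3^{m_l}e^{\beta^2m_u/2}\ge\gamma^2(N-1)/16\ge2^{k/2}.
\]
Both parts follow. For $\beta=0$, all the distributions have the same marginal, so it may be given to the learner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowlabel}]
Take $B=\lfloor d/(88\epsilon)\rfloor>6d$ disjoint blocks, with $N$ sufficiently large in terms of $B$. We may assume $m_l\le B^2$. A hypothesis in $\cH$ is identically $1$ on at most $d$ blocks, and equals an arbitrary $h_v$ on each other block.

Only the points $a_0$ and $u_j^0$ can be robustly labeled $0$. They get label $1$ exactly when their block is identically $1$. So a shattered set has at most one point per block, and at most $d$ points. The anchors $a_0$ of any $d$ blocks are shattered. Thus $\VCU(\cH)=d$.

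\emph{The distributions.}
Choose a uniformly random set $K$ of $d$ blocks. Let $v=\mathbf 1$ in these blocks, and choose $v$ independently and uniformly in each other block. Measure mass in units of $1/(44B)$. In every block, each example $(a_b,b)$ has $8$ units, and the $2N$ examples $(u_j^b,v_j)$ share $28$ units equally. The marginal is always the same, so unlabeled data carry no information. The hypothesis that is $1$ on $K$ and $h_v$ elsewhere loses $8$ units in each block of $K$, and $14$ in each other block. So $\frac32\eta$ is at most $12d+21(B-d)$ units.

\emph{A successful learner locates $K$.}
Let $f$ be the output, and let $\hat K$ be the set of blocks where $f(a_0)=f(a_1)=1$. By \ref{O1} and \ref{O2}, $f$ loses at least $8$ units in a block of $K\cap\hat K$, and at least $14$ in a block of $K\setminus\hat K$. In a block outside $K$, put $\rho=\rho(f,v)$ and $\rho'=\frac1N\sum_j(-1)^{v_j}$. There $f$ loses at least $21-7|\rho|$ units if both anchors are right, $22-14|\rho'|$ if one is wrong, and $30$ if both are wrong. With $\xi=14\sum_{\text{blocks}\notin K}(|\rho|+|\rho'|)$, we get
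\[
44B\big(\R(f;\D)-\tfrac32\eta\big)\ge|\hat K\setminus K|+2d-6|K\cap\hat K|-\xi .
\]
Given $K$, the sample and $f$, the unseen bits $v_j$ outside $K$ are independent and uniform. Hence $\E\xi\le28B(m_l/N+N^{-1/2})$. For large $N$, it follows that $\xi\le1/2$ with probability at least $7/8$. Since $44B\epsilon\le d/2$, with probability at least $3/8$ we have $|\hat K\setminus K|+d\le6|K\cap\hat K|$. This implies the event
\[
E=\{|K\cap\hat K|\ge d/6\ \text{ and }\ |\hat K|\le6d\}.
\]

\emph{Locating $K$ needs many labels.}
Let $P_K$ be the distribution of one example when the labels of the points $u_j^b$ outside $K$ are replaced by fresh fair coins. The true sample can be coupled with a sample from $P_K^{m_l}$ so that they agree unless some index $j$ is repeated. That has probability at most $m_l^2/N\le1/8$. So $E$ has probability at least $1/4$ when $K$ is uniform and the sample is drawn from $P_K^{m_l}$.

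If instead the sample is drawn from $P_\emptyset^{m_l}$, then $\hat K$ is independent of $K$. A union bound over the subsets of $K$ of size $\lceil d/6\rceil$ shows that $E$ then has probability at most $2^d(6d/B)^{d/6}$. The likelihood ratio of $P_K$ to $P_\emptyset$ has second moment at most $1+d/B$. By \eqref{eq:cs},
\[
\tfrac1{16}\le e^{m_ld/B}\,2^d\,(6d/B)^{d/6}.
\]
Therefore $m_l\ge B\big(\frac16\log\frac B{6d}-\log32\big)$, which is $\Omega\big(\frac d\epsilon\log\frac1\epsilon\big)$ for small $\epsilon$.
\end{proof}

\end{document}
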